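# Maximum Commonality Problems: The Computational Value of Pair Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maximum commonality problem, every module of a software system receives a team of $k$ developers from an unrestricted pool, and no developer works on more than $T$ modules. The goal is to maximize the number of developers shared across the links between modules. Pair programming is the case $k=2$, and *pair splitting* means that developers may change partners. For every $k$ we give an explicit function $s_k$ with two properties. If the optimum attains a fraction $c$ of full sharing, then an algorithm that is polynomial for each fixed $T$ attains $s_k(c)$. Assuming the Unique Games Conjecture, attaining $s_k(c)+\varepsilon$ is NP-hard for every $c\in(0,1)$, every $\varepsilon>0$, and all sufficiently large fixed $T$, even on bipartite graphs. For pairs, $s_2(c)=c(5-6c+2c^2)/(2-c)^3$, and the approximation threshold as $T$ grows is $5/8$.

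Under the same assumption, this performance requires extensive splitting. If each developer may have at most $T^\beta$ partners, for a small $\beta=\beta(k,c,\varepsilon)>0$, then it is NP-hard to exceed by $\varepsilon$ the value $c/(2-c)$ that can be guaranteed with no splitting at all. The proofs rest on a noise-stability theorem for rules that select $k$ coordinates of a product space, and on a reduction that confines every developer to a bounded number of modules.

*Key words:* analysis of algorithms; computational complexity; approximation thresholds; overlapping clusters; pair programming

## 1. Introduction—The Question of Pair Splitting

A manager who adopts pair programming must decide whether pairs stay together or re-form as the work proceeds. Dawande et al. (2008) gave this decision a combinatorial form. Modules are the nodes of a graph, each module receives two developers, and an edge earns one unit for each developer who works on both of its ends. The problem is called $\mathrm{MCAP}^n$ when pairs are permanent and $\mathrm{MCAP}^s$ when they may split.

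Those authors proved that splitting multiplies the optimum by at most $3/2$, and that it gains nothing on trees. They also showed that both problems are NP-hard for $T=3$, and gave a $1/2$-approximation for $\mathrm{MCAP}^s$ at that load.

Two questions remain. The first is how much commonality can be obtained efficiently at larger loads. The second arises because every new partnership has a cost: how much splitting is needed to obtain the benefit?

### 1.1. The Notion of an Approximation Curve

Call the *value* of an assignment its commonality divided by $k$ times the number of edges. An *approximation curve* records, for each $c$, the value that can be guaranteed efficiently when the optimum is at least $c$. Its slope at $c=0$ will give the best ratio for maximizing commonality. Its slope at $c=1$ will give the best ratio for minimizing the commonality that is lost, which represents integration effort.

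The curves that arise are

$$
s_k(c)=\frac1k\sum_{i\ge0}\Bigl(c\,\Pr[\mathrm{Bin}(i,c)<k]\Bigr)^2 . \tag{1}
$$

Summing the series gives

$$
s_1(c)=\frac{c}{2-c},\qquad s_2(c)=\frac{c\,(5-6c+2c^2)}{(2-c)^3}.
$$

### 1.2. Summary of Results

The algorithms below are unconditional and polynomial for each fixed $T$. The hardness results assume the Unique Games Conjecture, of which OpenAI (2026) has released a proof. They hold for all sufficiently large fixed $T$.

(1) When splitting is unrestricted,

&emsp;(a) The approximation curve for teams of size $k$ is $s_k$ (Theorems 1 and 3).

&emsp;(b) The threshold for maximizing commonality is $\alpha_k=1-\binom{2k}{k}4^{-k}$. For $\mathrm{MCAP}^s$ it is $5/8$. The algorithm attains $5/8$ at every load, including $T=3$.

&emsp;(c) The threshold for minimizing lost commonality is $2$, for every $k$.

(2) When each developer has at most $T^\beta$ partners, for a sufficiently small $\beta>0$, the curve drops to $s_1$. The maximization threshold drops to $1/2$. Both are attained without splitting.

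(3) On any finite product space with many coordinates, no rule that selects $k$ coordinates and favors none of them is appreciably more stable than the rule "select the $k$ smallest" (Theorem 2).

(4) As a by-product, edge deletion to treewidth less than $t$ is hard to approximate within $2-\varepsilon$ on bounded-degree graphs, for all large $t$.

The closest earlier work concerns $k=1$, that is, partitioning a graph into pieces of bounded size. Gupta et al. (2019) give a $2$-approximation for the number of cut edges and prove APX-hardness. One of their algorithms uses the rounding of Kleinberg and Tardos (2002), which is also the case $k=1$ of ours. Bavarian et al. (2020) show that this rounding is optimal as a sampling procedure. Manokaran et al. (2008) prove Unique Games hardness for labeling problems in which the classes may be arbitrarily large. Our subject is overlapping classes of bounded size, where the assignment need not decompose into partitions.

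Section 2 sets up the problem, and §3 gives the algorithm. Section 4 proves the stability theorem, which §5 turns into hardness. Section 6 derives the thresholds, and §7 lists open questions.

## 2. Problem Description

**Maximum Commonality with Teams of Size $k$ and Load $T$.**

**Instance.** A simple graph $G(V,E)$ with $E\ne\emptyset$.

**Solution.** A *$k$-assignment*: a set $F(v)$ of $k$ developers for each module $v\in V$, with no developer in more than $T$ of these sets.

**Objective Function.** Maximize the value $\frac1{k|E|}\sum_{e\in E}C_e$, where $C_{uv}=|F(u)\cap F(v)|$. The optimum is denoted $\mathrm{opt}_k(G,T)$.

We add three comments.

- Two developers are *partners* if they share a module. Without splitting, each team acts as a single developer. Thus $\mathrm{MCAP}^n$ has optimum value $\mathrm{opt}_1$, and $\mathrm{MCAP}^s$ has optimum value $\mathrm{opt}_2$.
- As in Dawande et al. (2008), the number of developers is unrestricted.
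- We treat $T$ as a constant. When $T$ is part of the input, the case $k=1$ is already closely tied to the densest subgraph problem with a size bound (Chuzhoy et al. 2023).

The following description of $s_k$ is the one the algorithm uses.

**Lemma 1.** *Two parties observe independent trials. A trial goes to both with probability $c/(2-c)$, and to each party alone with probability $(1-c)/(2-c)$. Then $k\,s_k(c)$ is the expected number of trials that are among the first $k$ received by both parties.*

*The function $s_k$ is nondecreasing and convex on $[0,1]$, with $s_k(0)=0$, $s_k(1)=1$, $s_k'(0)=\alpha_k$, and $s_k'(1)=2$. In particular, it is $2$-Lipschitz.*

**Proof.** The first claim is trivial for $c=0$. For $c>0$, give each item of an infinite sequence to each party independently with probability $c$, and ignore items given to neither. This produces the stated trials. Item $i+1$ is counted with probability $(c\Pr[\mathrm{Bin}(i,c)<k])^2$, which proves the claim.

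Now run the trials as a Poisson process of rate $2-c$. Let $g(n)=\mathbf 1[n<k]$, and let $X,Y,Y'$ be independent Poisson variables with means $ct,(1-c)t,(1-c)t$. Then

$$
k\,s_k(c)=\int_0^\infty c\,h_t(c)\,dt,\qquad h_t(c)=\mathbb E[g(X+Y)\,g(X+Y')].
$$

Write $\nabla g(n)=g(n+1)-g(n)$. The $n$th derivative of $h_t$ is

$$
t^n\,\mathbb E[\nabla^ng(X+Y)\,\nabla^ng(X+Y')].
$$

Conditioning on $X$ shows that this is an expected square. It also decays exponentially in $t$, uniformly in $c$. Hence $s_k$ is nondecreasing and convex, and we may differentiate under the integral:

$$
k\,s_k'(1)=\int_0^\infty\bigl(\Pr[\mathrm{Poi}(t)<k]+t\Pr[\mathrm{Poi}(t)=k-1]\bigr)dt=2k,
$$

$$
k\,s_k'(0)=\int_0^\infty\Pr[\mathrm{Poi}(t)<k]^2dt .
$$

The last integral is the expected minimum of two independent gamma variables of shape $k$. The Gini coefficient of that distribution is $\binom{2k}{k}4^{-k}$, so the integral equals $k\alpha_k$. $\square$

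## 3. Developer Assignments by Sampling

Introduce a variable $x_S\ge0$ for each nonempty $S\subseteq V$ with $|S|\le T$, and consider the linear program

$$
c^*=\max\ \frac1{|E|}\sum_{e\in E}c_e,\qquad c_e=\sum_{S\supseteq e}x_S,\qquad \sum_{S\ni v}x_S=1\quad\forall\,v\in V. \tag{2}
$$

Given a $k$-assignment, let $x_S$ be $1/k$ times the number of developers whose set of modules is $S$. This is feasible, so $c^*\ge\mathrm{opt}_k(G,T)$ for every $k$.

Our rounding lets each module keep its first $k$ samples, as in the sketches of Broder (1997).

**Algorithm Sample**

*Step 1.* Solve (2).

*Step 2.* Draw a set $S$ with probability proportional to $x_S$. Assign a new developer to those modules of $S$ that have fewer than $k$ developers.

*Step 3.* Repeat Step 2 until every module has $k$ developers.

**Theorem 1.** *For fixed $k$ and $T$, a deterministic polynomial-time algorithm finds a $k$-assignment of value at least $s_k(\mathrm{opt}_k(G,T))$. It also finds one without splitting of value at least $s_1(\mathrm{opt}_k(G,T))$.*

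**Proof.** The output of Algorithm Sample is feasible. For an edge $e$, the draws that meet $e$ are the trials of Lemma 1 with $c=c_e$. The expected value is therefore $|E|^{-1}\sum_es_k(c_e)$, which is at least $s_k(c^*)$ by convexity.

To derandomize, suppose the ends of $e$ still need $a$ and $b$ developers. The expected future commonality $\Phi_e(a,b)$ is zero if $ab=0$. Otherwise,

$$
(2-c_e)\Phi_e(a,b)=c_e\bigl(1+\Phi_e(a-1,b-1)\bigr)+(1-c_e)\bigl(\Phi_e(a-1,b)+\Phi_e(a,b-1)\bigr).
$$

So the conditional expectation of the final value can be computed. Among the draws that assign someone, choose one that does not decrease it. At most $k|V|$ draws are needed.

For the second claim, run the algorithm with $k=1$ and replace each developer by a permanent team. $\square$

## 4. Selection Rules on a Product Structure

Let $X=\prod_{j\in\Gamma}X_j$ be a finite product probability space with measure $\mu$. Call the $D=|\Gamma|$ coordinates *slots*. For $K\subseteq\Gamma$, a *$K$-pair* $(\omega,\omega')$ is obtained by drawing $\omega$ from $\mu$ and resampling the slots outside $K$.

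A *$k$-rule* is a finite indexed family of sets $A\subseteq X$, each with a slot $j(A)$, such that every point lies in at most $k$ of the sets. We think of a point of $A$ as selecting the slot $j(A)$. The *weight* of slot $j$ is $\sum_{A:\,j(A)=j}\mu(A)$, and the weights sum to at most $k$. The *agreement* of the rule on a $K$-pair is

$$
\sigma(K)=\sum_{A:\,j(A)\in K}\Pr[\omega,\omega'\in A]=\sum_{A:\,j(A)\in K}\mathbb E\bigl[\mu(A\mid\omega_K)^2\bigr].
$$

It is at most $k$ and is nondecreasing in $K$.

If $K$ is a random fraction $c$ of the slots, a rule that always selects the same $k$ slots has expected agreement $kc$. We show that a rule whose weights are all small can essentially do no better than $k\,s_k(c)$.

The bound must be independent of the spaces $X_j$, which will be huge. The invariance principle of Mossel et al. (2010) depends on the smallest atom, so we argue directly.

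### 4.1. Two Preliminary Bounds

The first lemma attaches a stable set of coordinates to each point of a very small set. It is an elementary relative of Bourgain's argument in the appendix to Friedgut (1999).

**Lemma 2.** *Let $S$ be a subset of a product of $m$ finite probability spaces, with $\mu(S)<\kappa^m$ and $0<\kappa<1$. Call $J\subseteq[m]$* dense *for $\omega$ if $\mu(S\mid\omega_J)\ge\kappa^{m-|J|}$. Let $\mathrm{core}(\omega)$ be the union of the inclusion-minimal dense sets.*

*(i) If $\omega\in S$, then $\mathrm{core}(\omega)\ne\emptyset$.*

*(ii) For every $K$ and every $\omega$, a $K$-pair satisfies $\Pr[\mathrm{core}(\omega')\not\subseteq K\mid\omega]\le2^m\kappa$.*

*(iii) If $\omega_K=\omega'_K$ and both cores lie in $K$, then the cores are equal.*

**Proof.** For (i), the set $[m]$ is dense and $\emptyset$ is not.

For (ii), if $\mathrm{core}(\omega')\not\subseteq K$, then some $J\not\subseteq K$ is dense for $\omega'$ while $J\cap K$ is not. Whether $J\cap K$ is dense depends only on $\omega$. When it is not,

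$$
\mathbb E[\mu(S\mid\omega'_J)\mid\omega]=\mu(S\mid\omega_{J\cap K})<\kappa\cdot\kappa^{m-|J|}.
$$

Apply Markov's inequality and sum over $J$.

For (iii), the two points have the same dense subsets of $K$. $\square$

The second lemma is where $s_k$ enters. Related majorization and convex-order arguments appear in Cardinal and Dumeunier (2008) and Barman et al. (2021).

**Lemma 3.** *Suppose a probability space carries independent coins. Let $Z_1,Z_2,\ldots$ be finitely many events, of which at most $k$ occur together. Suppose each $Z_i$ is contained in an event $E_i$ of probability at most $c$ that requires certain coins to show heads. Then $\sum_i\Pr[Z_i]^2\le k\,s_k(c)$.*

**Proof.** Order the events so that $p_i=\Pr[Z_i]$ is nonincreasing. We have

$$
\sum_{i\le n}p_i\le\mathbb E\min\Bigl\{k,\sum_{i\le n}\mathbf 1_{E_i}\Bigr\}.
$$

Replace the indicators, one at a time, by independent Bernoulli variables of mean $c$. If $Y$ is the sum of the other terms, the indicator of $E_i$ contributes $\Pr[E_i\cap\{Y<k\}]$.

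Increasing and decreasing events of independent coins are negatively correlated (Harris 1960). The contribution is therefore at most $c\Pr[Y<k]$, which is the contribution of the replacement. It follows that

$$
\sum_{i\le n}p_i\le\mathbb E\min\{k,\mathrm{Bin}(n,c)\}=\sum_{i\le n}q_i,\qquad q_i=c\Pr[\mathrm{Bin}(i-1,c)<k].
$$

Both sequences are nonincreasing. Summing by parts twice gives $\sum p_i^2\le\sum p_iq_i\le\sum q_i^2=k\,s_k(c)$. $\square$

### 4.2. A Bound on the Agreement

**Theorem 2.** *For all $k\ge1$, $c\in(0,1)$, and $\varepsilon>0$, there is $\tau>0$ with the following property. Suppose $D\ge1/\tau$, and a $k$-rule gives every slot weight at most $\tau$. If $K$ is a uniformly random set of $\lceil cD\rceil$ slots, then*

$$
\mathbb E\,\sigma(K)\le k\,s_k(c)+\varepsilon .
$$

**Proof.** The plan is to make $\omega$ and $\omega'$ independent given some shared data, and then to apply Lemma 3. Bavarian et al. (2020) do this for random subsets by revealing a common superset.

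In a product space, the direct analogue has each point copy a shared value with probability $\sqrt c$, which is too large for Lemma 3. We show that each selection needs either one rare value, which can be copied with probability about $c$, or two ordinary values.

Fix $\delta\in(0,1/4]$ with $c+2\delta<1$ and $12k\delta\le\varepsilon$. Put $c_1=c+\delta$ and $c_2=c+2\delta$. Define a decreasing sequence by

$$
\theta_0=1,\qquad m_n=\bigl\lceil k^2/(\theta_n^2\delta^3)\bigr\rceil,\qquad\theta_{n+1}=(\delta2^{-m_n})^{m_n},
$$

and set $\tau=\delta^3\theta_{\lceil1/\delta\rceil}^2/k$.

*Step 1 (Two kinds of sets).* Split each set $A$ according to the value in slot $j(A)$. This changes neither the agreement nor the weights. Each $A$ now prescribes a value $w(A)$ in that slot. Let

$$
p(A)=\mu\bigl(A\mid\omega_{j(A)}=w(A)\bigr).
$$

For some $n<\lceil1/\delta\rceil$, the sets with $p(A)\in[\theta_{n+1},\theta_n)$ have total measure at most $k\delta$. Discard them, losing at most $k\delta$ in agreement. Write $\theta=\theta_n$ and $m=m_n$. A remaining set is *simple* if $p(A)\ge\theta$, and *compound* if $p(A)<(\delta2^{-m})^m$.

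Call a value of slot $j$ *rare* if it is prescribed by a simple set with that slot. The probability $\pi_j$ of a rare value is at most the weight of $j$ divided by $\theta$. Hence $\pi_j\le\tau/\theta$ and $\sum_j\pi_j\le k/\theta$.

*Step 2 (Blocks).* Place each slot independently in one of $m$ blocks, chosen uniformly. *Keep* each block independently with probability $c_1$. Let $L$ be the set of kept blocks and $K'$ their union.

Given its size, $K'$ is uniform. The variance of $|K'|/D$ is at most $(1/D+1/m)/4\le\delta^3$, so $|K'|\ge\lceil cD\rceil$ with probability at least $1-\delta$. By monotonicity,

$$
\mathbb E\,\sigma(K)\le\mathbb E\,\sigma(K')+k\delta .
$$

Call a value of a block $B$ *rare* if one of its slots holds a rare value, and let $r_B$ be the probability of this. Then

$$
\mathbb E\sum_Br_B^2\le\sum_j\pi_j^2+\frac1m\Bigl(\sum_j\pi_j\Bigr)^2\le2\delta^3 .
$$

Thus, with probability at least $1-2\delta$, the placement is *good*, meaning that $\sum_Br_B^2\le\delta^2$.

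*Step 3 (A second block for compound sets).* Let $A$ be compound, with slot $j$ in block $B_0$. Delete slot $j$, and view the section of $A$ at $w(A)$ as a subset of the product of the $m$ blocks. This section has measure $p(A)$, so Lemma 2 applies with $\kappa=\delta2^{-m}$. For $\omega\in A$, let $B_A(\omega)$ be the first block of the core.

Consider a $K'$-pair with $\omega,\omega'\in A$. By Lemma 2 and symmetry, $B_A(\omega)=B_A(\omega')\in L$, except on an event of probability at most $2\delta\mu(A)$.

The function $B_A$ does not depend on where $j$ was placed. So the points of $A$ with $B_A(\omega)=B_0$ have expected measure $\mu(A)/m\le\delta\mu(A)$.

For $B\ne B_0$ and $U=\{B_0,B\}$, define $A_U=\{\omega\in A:B_A(\omega)=B\}$. For a simple set whose slot lies in $B_0$, use only $U=\{B_0\}$ and $A_U=A$. Let

$$
Q=\sum_{A,U}\mathbf 1[\omega,\omega'\in A_U,\ U\subseteq L].
$$

Then $0\le Q\le k$, and we have shown that $\mathbb E\,\sigma(K')\le\mathbb E\,Q+3k\delta$.

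*Step 4 (Conditional independence).* Fix a good placement, so that every $r_B\le\delta$. We generate $(\omega,\omega',L)$ in a new way, independently for each block. Write $r=r_B$ and

$$
\rho_B^2=\frac{c_1(1-r)}{1-r(2-c_1)}=c_1+\frac{c_1(1-c_1)r}{1-r(2-c_1)}\le c_2 .
$$

The shared data are a random nonrare value $y$ and, with probability $r/c_1$, an independent random rare value $z$. Each of the two points privately tosses two coins, with heads probabilities $c_1$ and $\rho_B$.

If $z$ exists and its first coin shows heads, the point copies $z$. Otherwise, if its second coin shows heads, it copies $y$. Otherwise it draws a fresh nonrare value. The block is kept if both points copy $z$ or both copy $y$.

The two procedures compare as follows.

| Outcome in the block | Original probability | New probability |
|---|---|---|
| Kept, rare | $c_1r$ | $c_1r$ |
| Kept, nonrare | $c_1(1-r)$ | $c_1(1-r)$ |
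| Not kept, exactly one rare (each order) | $(1-c_1)r(1-r)$ | $(1-c_1)r$ |
| Not kept, both rare | $(1-c_1)r^2$ | $0$ |
| Not kept, neither rare | $(1-c_1)(1-r)^2$ | $(1-c_1)(1-2r)$ |

Within each outcome, the values have the same conditional law. The total variation distance between the two procedures is therefore at most $2\sum_Br_B^2\le\delta$. This changes $\mathbb E\,Q$ by at most $k\delta$.

*Step 5 (Counting).* Use the new procedure and condition on all shared data. The two points, with their coins, are now independent and identically distributed.

For each $A$, $U$, and pattern $t\in\{y,z\}^U$, let $Z_{A,U,t}$ be the event that a point lies in $A_U$ and copied the values indicated by $t$. At most $k$ of these events occur together. Also, $Q$ is at most the number of these events that occur for both points.

If $t$ contains a $z$, the event requires a coin of probability $c_1$ to show heads. If it does not, then the event is empty for simple $A$, because a simple set prescribes a rare value. For compound $A$ it requires two heads, of joint probability $\rho_{B_0}\rho_B\le c_2$. Lemma 3 now gives

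$$
\mathbb E[Q\mid\text{shared data}]\le\sum\Pr[Z_{A,U,t}]^2\le k\,s_k(c_2).
$$

The losses in Steps 1–4, including $2k\delta$ for placements that are not good, total at most $8k\delta$. Finally, $s_k(c_2)\le s_k(c)+4\delta$. $\square$

## 5. Hardness on Bipartite Graphs

A *translation game* is a bipartite multigraph $H$ whose edges $e$ carry shifts $b_e$ in a group $\Gamma=\mathbb F_2^s$. A labeling $\lambda:V(H)\to\Gamma$ satisfies $e=hh'$ if $\lambda(h')=\lambda(h)+b_e$. The value of the game is the largest fraction of edges that a labeling satisfies.

**Hypothesis UG.** *For all $\eta,\gamma\in(0,1/2)$, there is an $s$ for which it is NP-hard to distinguish translation games of value at least $1-\eta$ from those of value at most $\gamma$.*

This is an equivalent form of the Unique Games Conjecture (Khot 2002, Khot et al. 2007). It is also the main theorem of OpenAI (2026). Because that proof is a recent preprint, we keep the assumption explicit.

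**Theorem 3.** *Assume UG. For all $k\ge1$, $c\in(0,1)$, and $\varepsilon>0$, there are $\beta>0$ and $T_0$ such that, for every fixed $T\ge T_0$, it is NP-hard to distinguish the following cases.*

*(Yes) Some assignment of load $T$ without splitting has value at least $c$.*

*(No) Every $k$-assignment of load $T^{1+\beta}$ has value at most $s_k(c)+\varepsilon$. If, in addition, each developer has at most $T^\beta$ partners, then at most a fraction $s_1(c)+\varepsilon$ of the edges have any common developer.*

*The graphs are simple and bipartite, with degree bounded in terms of $k,c,\varepsilon,T$. The ratio of maximum to average degree is bounded independently of $T$.*

The proof follows the pattern of Khot et al. (2007), in which a stability theorem is used to decode labels. The obstacle is that the classes in such reductions contain a constant fraction of all nodes, whereas a developer may take only $T$ modules. We overcome this by working in a Cartesian power of the game. There, each slot names a cube of bounded size, and a developer works inside one cube.

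### 5.1. The Construction

We first make the game regular, using expanders as in Moshkovitz and Raz (2010).

**Lemma 4.** *In Hypothesis UG, one may require $H$ to be $d$-regular for a constant $d\ge5$.*

**Proof.** Start from a game with soundness $\gamma/3$. For a suitable constant $d_0\ge3$, one can construct in polynomial time, on any number of nodes, a $d_0$-regular multigraph whose nontrivial normalized eigenvalues have modulus at most $\gamma/3$ (see Hoory et al. 2006). For each node $h$, put such an expander on the set of edges at $h$.

The new nodes are the incident pairs $(h,e)$. For each edge $e=hh'$, take every expander neighbor $e_1$ of $e$ at $h$ and every expander neighbor $e_2$ of $e$ at $h'$. Join $(h,e_1)$ to $(h',e_2)$ with shift $b_e$. The new game is $d_0^2$-regular, and its value is at least the old value.

Conversely, represent new labels by unit vectors in $\mathbb R^\Gamma$. Let $y_{h,e}$ be their average over the neighbors of $e$ at $h$, and let $y_h$ be their average over all copies of $h$. The labeling satisfies the fraction

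$$
\mathbb E_e\sum_jy_{h,e}(j)\,y_{h',e}(j+b_e).
$$

The eigenvalue bound gives $\mathbb E_e\|y_{h,e}-y_h\|_2\le\gamma/3$. Replacing $y_{h,e},y_{h',e}$ by $y_h,y_{h'}$ thus changes the fraction by at most $2\gamma/3$. What remains is the expected value of a random labeling of the old game, which is at most $\gamma/3$ when the old game has value at most $\gamma/3$. $\square$

**Parameters.** Let $\delta=\min\{\varepsilon/7,(1-c)/2\}$ and $c'=c+\delta$. Take $\tau\le1$ from Theorem 2 for both $(k,c',\delta)$ and $(1,c',\delta)$. Apply Lemma 4 with $\eta=\delta$ and $\gamma=\tau\delta/k^2$.

A random labeling satisfies a fraction $1/D$ of the edges, where $D=|\Gamma|$. Hence $D\ge1/\gamma\ge1/\tau$. Put

$$
R=\lceil2^{D+1}/\delta\rceil,\qquad\beta=\frac1{2D(R+1)},\qquad T_N=2^Nd^{N(D-1)} .
$$

Given $T$, choose $N$ with $T_N\le T<T_{N+1}$. Below, $o(1)$ denotes a quantity that tends to zero as $T$, and hence $N$, grows. It is uniform over games and assignments.

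**Modules.** By König's theorem, the edges of $H$ can be properly colored with $[d]$ in polynomial time. Let $h^a$ be the neighbor of $h$ along color $a$.

A *table* $\omega$ has entries in $[d]$, with $N$ columns and one row $\omega_j\in[d]^N$ for each slot $j\in\Gamma$. For $b\in\Gamma$, the shifted table $b\omega$ has rows $(b\omega)_j=\omega_{j+b}$. Let $X^{i,a}$ be the set of tables whose $i$th column consists entirely of the color $a$. It is a product space over the slots.

The modules of $G$ are all pairs $(v,\omega)$ with $v\in V(H)^N$.

**Edges.** Given $v$, $i\in[N]$, and $a\in[d]$, let $v'$ be $v$ with $v_i$ replaced by $v_i^a$. Let $b$ be the shift on the edge of color $a$ at $v_i$. Join

$$
(v,\omega)\quad\text{to}\quad(v',b\omega')
$$

whenever $\omega,\omega'\in X^{i,a}$ agree in exactly $\lceil c'D\rceil$ rows.

The relation is symmetric, and the ends of an edge determine $i$ and $a$. So $G$ is simple. It is bipartite because an edge moves exactly one coordinate of $v$ to the other side of $H$. Since $N$ is constant, $G$ has polynomial size and bounded degree.

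The degree of a module is proportional to its number of constant columns. That number is at most $N$ and has mean $Nd^{1-D}$. The ratio of maximum to average degree is thus at most $d^{D-1}$.

**Random edges.** Choose $v,i,a$ uniformly, a uniform set $K$ of $\lceil c'D\rceil$ slots, and a $K$-pair $(\omega,\omega')$ in $X^{i,a}$. Call this the *test*. Conditioned on $\omega$ and $\omega'$ differing in every row outside $K$, it produces a uniform edge of $G$. That condition holds with probability $1-o(1)$.

### 5.2. Games of High Value

Let $\lambda$ satisfy a fraction $1-\delta$ of the edges of $H$, and put $\lambda(v)=\sum_i\lambda(v_i)$. A row $z\in[d]^N$ names the cube

$$
\mathrm{Cube}(v,z)=\prod_{i=1}^N\bigl\{v_i,\,v_i^{z(i)}\bigr\}.
$$

Assign module $(v,\omega)$ to the team $(z,\mathrm{Cube}(v,z))$, where $z=\omega_{\lambda(v)}$. Each team receives exactly $T_N\le T$ modules.

Consider an edge of $G$ whose underlying edge of $H$ is satisfied, and suppose $\lambda(v)\in K$. Then $\lambda(v')=\lambda(v)+b$, so

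$$
(b\omega')_{\lambda(v')}=\omega'_{\lambda(v)}=z .
$$

Since $z(i)=a$, the two cubes also coincide. Both ends therefore have the same team, and the value is at least $(1-\delta)c'\ge c$.

### 5.3. Games of Low Value

Assume from now on that $H$ has value at most $\gamma$. We first bound the agreement of any scheme in which modules select slots.

**Lemma 5.** *Let $\ell\in\{1,k\}$. Suppose the nonnegative integers $f_j(v,\omega)$ satisfy $\sum_jf_j(v,\omega)\le\ell$ at every module. Then, in the test,*

$$
\mathbb E\sum_{j\in K}\min\{f_j(v,\omega),\,f_{j+b}(v',b\omega')\}\le\ell\,s_\ell(c')+2\delta+o(1).
$$

**Proof.** Fix $v,i,a$. On $X^{i,a}$, consider the two $\ell$-rules

$$
A_{j,n}=\{\omega:f_j(v,\omega)\ge n\},\qquad A'_{j,n}=\{\omega:f_{j+b}(v',b\omega)\ge n\}\qquad(1\le n\le\ell),
$$

where both sets have slot $j$. Let $g_j$ and $g'_j$ be their weights.

Slot $j$ contributes at most $\min\{g_j,g'_j\}$ to the expectation. If either weight exceeds $\tau$, this is at most $g_jg'_j/\tau$. Remove all such slots from both rules. For the others, use

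$$
\Pr[\omega\in A,\ \omega'\in A']\le\tfrac12\,\mathbb E\bigl[\mu(A\mid\omega_K)^2+\mu(A'\mid\omega_K)^2\bigr]
$$

and apply Theorem 2 to each rule. The conditional expectation is then at most

$$
\ell\,s_\ell(c')+\delta+\frac1\tau\sum_jg_jg'_j . \tag{3}
$$

Let $\bar g_j(v)$ be the mean of $f_j(v,\cdot)$ over all tables. The columns of a uniform table are independent, so

$$
\sum_i\mathrm{Var}\bigl(\mathbb E[f_j(v,\cdot)\mid\text{column }i]\bigr)\le k^2 .
$$

Each $X^{i,a}$ has probability $d^{-D}$. Hence

$$
\mathbb E_{i,a}\bigl(g_j-\bar g_j(v)\bigr)^2\le k^2d^{D-1}/N=o(1).
$$

The triple $(v',i,a)$ is also uniform, so the same bound holds on average for $g'_j-\bar g_{j+b}(v')$.

Now fix $i$ and all coordinates of $v$ except $v_i$. Label the nodes $v_i$ of $H$ independently, choosing $j$ with probability at least $\bar g_j(v)/k$. Since $H$ has value at most $\gamma$, this gives

$$
\mathbb E\sum_j\bar g_j(v)\,\bar g_{j+b}(v')\le k^2\gamma=\tau\delta .
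$$

Averaging (3) completes the proof. $\square$

Next we make developers select slots. Fix a $k$-assignment of load $T^{1+\beta}$. For a developer $P$, let $S_P$ consist of all shifts of all tables that occur in its modules.

For large $N$ we have $T\le2d^{D-1}(2/d)^Nd^{ND}\le d^{ND}$. Therefore any union of at most $(2T^\beta)^R$ sets $S_P$ has measure at most

$$
\frac{D\,2^R\,T^{1+\beta(R+1)}}{d^{ND}}\le D\,2^{R+1}d^{D-1}\Bigl(\frac2{\sqrt d}\Bigr)^N=o(1). \tag{4}
$$

Choose $\kappa=o(1)$ so that $\kappa^D$ exceeds this bound. Lemma 2 then applies to every such union $S$, with the rows as coordinates.

If $\omega\in S$ has distinct rows, define its *anchor* in $S$ to be the slot of $\mathrm{core}(\omega)$ with the lexicographically smallest row. Because $S$ is closed under shifts, the anchor of $b\omega$ is the anchor of $\omega$ plus $b$.

**Lemma 6.** *Give each developer $P$ such a union $S'_P\supseteq S_P$. With probability $1-o(1)$ in the test, every developer $P$ common to both ends has the following property: the anchors of $\omega$ and $\omega'$ in $S'_P$ are defined, are equal, and lie in $K$.*

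**Proof.** Condition on $v,i,a,K,\omega$. This fixes the $k$ developers of $(v,\omega)$. The law of $\omega'$ has density at most $d^D$ with respect to unrestricted resampling outside $K$. By Lemma 2(ii), the core of $\omega'$ lies in $K$ for all $k$ of their sets, except with probability $k\,d^D2^D\kappa=o(1)$.

The symmetric statement holds for $\omega$ and the developers of $(v',b\omega')$. Both tables have distinct rows with probability $1-o(1)$.

For a common developer $P$, both tables lie in $S'_P$. By Lemma 2(i) and (iii), their cores are nonempty and equal. The tables also agree on these rows, so the anchors coincide. $\square$

**Unrestricted splitting.** Take $S'_P=S_P$. Let $f_j(v,\omega)$ count the developers $P$ of module $(v,\omega)$ for which $\omega$ has anchor $j$ in $S_P$.

By Lemma 6, with probability $1-o(1)$ the commonality of the tested edge is at most the sum in Lemma 5. The assignment therefore has value at most

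$$
s_k(c')+2\delta+o(1)\le s_k(c)+4\delta+o(1).
$$

This is at most $s_k(c)+\varepsilon$ for large $T$.

### 5.4. Assignments with Few Partners

Now suppose that each developer has at most $T^\beta$ partners. We show that the developers of a typical module can be made to select one and the same slot.

Let $S_P^r$ be the union of $S_{P'}$ over all developers $P'$ within distance $r$ of $P$ in the graph of partnerships. For $r\le R$, this is a union of at most $(2T^\beta)^R$ sets, so (4) applies.

For a module $(v,\omega)$, let $\mathcal D_r(P)$ be the family of slot sets that are dense for $\omega$ with respect to $S_P^r$. Call the module *unanimous at $r$* if this family is the same for all of its developers.

Fix one developer $P_0$ of the module. Every other developer $P$ of the module is a partner of $P_0$, so

$$
\mathcal D_{r-1}(P_0)\subseteq\mathcal D_r(P)\subseteq\mathcal D_{r+1}(P_0).
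$$

The chain $\mathcal D_0(P_0)\subseteq\mathcal D_1(P_0)\subseteq\cdots$ has at most $2^D$ strict inclusions. The module is therefore unanimous for all but at most $2^{D+1}\le\delta R$ values $r\in[R]$. By averaging, there is one $r$ for which both ends of the tested edge are unanimous with probability at least $1-2\delta$.

Fix this $r$ and take $S'_P=S_P^r$. The developers of a unanimous module all give the same anchor, when it is defined. Put $f_j(v,\omega)=1$ if the module is unanimous with anchor $j$, and $f_j(v,\omega)=0$ otherwise.

Suppose both ends are unanimous and share a developer. Outside the exceptional event of Lemma 6, the sum in Lemma 5 then equals one. Applying that lemma with $\ell=1$, the fraction of edges with a common developer is at most

$$
s_1(c')+4\delta+o(1)\le s_1(c)+6\delta+o(1).
$$

This is at most $s_1(c)+\varepsilon$ for large $T$, and Theorem 3 is proved. $\square$

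## 6. The Value of Pair Splitting

Theorems 1 and 3 match at every point of the curve. Its two ends give the approximation thresholds.

**Corollary 1.** *Fix $k$. For every fixed $T$, commonality can be maximized within the ratio $\alpha_k$, and the loss $\sum_e(k-C_e)$ can be minimized within the factor $2$, in polynomial time. Assuming UG, for every $\varepsilon>0$ and all sufficiently large fixed $T$, achieving $\alpha_k+\varepsilon$ or $2-\varepsilon$, respectively, is NP-hard.*

**Proof.** Lemma 1 gives $s_k(c)\ge\alpha_kc$ and $1-s_k(c)\le2(1-c)$, so Theorem 1 supplies the algorithms.

Moreover, $s_k(c)/c\to\alpha_k$ as $c\to0$, and $(1-s_k(c))/(1-c)\to2$ as $c\to1$. Apply Theorem 3 with $c$ near the appropriate end, and with an additive error that is small compared with $c$ or $1-c$. $\square$

**Corollary 2.** *Fix $k\ge2$, and allow each developer at most $\Delta\ge k-1$ partners. For every fixed $T$, commonality can be maximized within the ratio $1/2$ in polynomial time, without splitting. Assuming UG, for every $\varepsilon>0$ there is $\beta>0$ such that achieving $1/2+\varepsilon$ is NP-hard whenever the fixed load $T$ is sufficiently large and $\Delta\le T^\beta$.*

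**Proof.** Use the second assertion of Theorem 1 and the second part of the No case of Theorem 3. The assignment in the Yes case gives each developer only $k-1$ partners. Then argue as in Corollary 1, with $\alpha_1=1/2$. $\square$

For pairs, the results under UG and for large fixed $T$ are as follows.

| Policy | Curve | Maximization threshold |
|---|---|---|
| Permanent pairs | $c/(2-c)$ | $1/2$ |
| At most $T^\beta$ partners, $\beta$ small | $c/(2-c)$ | $1/2$ |
| Unrestricted splitting | $c(5-6c+2c^2)/(2-c)^3$ | $5/8$ |

**Remark 1.** The benchmark in the Yes case uses no splitting. Splitting thus has a computational value, apart from its effect on the optimum. Against the best permanent pairing, an efficient planner can guarantee $5/8$ by splitting pairs, but only $1/2$ by keeping them together. In the worst case, allowing each developer a fixed number of additional partners secures none of this gain as $T$ grows.

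Our last consequence concerns edge deletion to bounded treewidth. On bounded-degree graphs, Gupta et al. (2019) give a $(3+\varepsilon)$-approximation, and their lower bound for this family of deletion problems is APX-hardness.

**Corollary 3.** *Assume UG. For every $\varepsilon>0$ and all sufficiently large fixed $t$, it is NP-hard to approximate within $2-\varepsilon$ the minimum number of edges whose deletion leaves treewidth less than $t$. This holds on bipartite graphs whose degree is bounded in terms of $t$ and $\varepsilon$.*

**Proof.** Apply Theorem 3 with $k=1$, $T=t$, $c$ close to one, and an error $\varepsilon'$ much smaller than $1-c$. In the Yes case, deleting at most $(1-c)|E|$ edges leaves components with at most $t$ nodes, and hence treewidth less than $t$.

For the No case we use Lemma 10 of Gupta et al. (2019): a graph of treewidth less than $t$ can be broken into components of at most $q$ nodes by deleting at most $t|V|/q$ nodes. Take $q=\lfloor t^{1+\beta}\rfloor$. The ratio of maximum to average degree in $G$ is bounded, so these nodes meet only $o(|E|)$ edges as $t$ grows.

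Any solution must therefore delete at least $(1-s_1(c)-\varepsilon'-o(1))|E|$ edges. The resulting gap approaches $2$. $\square$

## 7. Conclusions and Future Research Directions

Under the Unique Games Conjecture, and for large fixed loads, we have determined the approximation curve of maximum commonality for every team size. One sampling procedure is optimal along the entire curve. For pairs it attains $5/8$, and any guarantee above $1/2$ by a fixed margin requires some developers to have polynomially many partners in $T$.

Several questions are not settled here.

- Our hardness results need large $T$. The thresholds at particular small loads, beginning with $T=3$, remain open.
- Between $T^\beta$ partners and unrestricted splitting, the threshold for pairs rises from $1/2$ to $5/8$. We do not know where the rise occurs.
- Algorithm Sample may use more than the minimum number of developers. It is open whether the same curve can be attained with a tight bound on the pool.
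- Dawande et al. (2008) propose rewarding developers who are common to sets of three or more modules. Our method would require an extension of Theorem 2 to three or more correlated points.

## References

Barman, S., O. Fawzi, P. Fermé. 2021. Tight approximation guarantees for concave coverage problems. *Proc. STACS*. arXiv:2010.00970.

Bavarian, M., B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, M. Sudan. 2020. Optimality of correlated sampling strategies. *Theory Comput.* **16**. arXiv:1612.01041.

Broder, A. Z. 1997. On the resemblance and containment of documents. *Proc. Compression and Complexity of Sequences*, 21–29.

Cardinal, J., C. Dumeunier. 2008. Set covering problems with general objective functions. arXiv:0802.2184.

Chuzhoy, J., M. Dalirrooyfard, V. Grinberg, Z. Tan. 2023. A new conjecture on hardness of 2-CSP's with implications to hardness of densest $k$-subgraph and other problems. *Proc. ITCS*.

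Dawande, M., S. Kumar, V. Mookerjee, C. Sriskandarajah. 2008. Maximum commonality problems: Applications and analysis. *Management Sci.* **54**(1) 194–207.

Friedgut, E. 1999. Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J. Bourgain. *J. Amer. Math. Soc.* **12**(4) 1017–1054.

Gupta, A., E. Lee, J. Li, P. Manurangsi, M. Włodarczyk. 2019. Losing treewidth by separating subsets. *Proc. SODA*. arXiv:1804.01366.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

Hoory, S., N. Linial, A. Wigderson. 2006. Expander graphs and their applications. *Bull. Amer. Math. Soc.* **43**(4) 439–561.

Khot, S. 2002. On the power of unique 2-prover 1-round games. *Proc. STOC*, 767–775.

Khot, S., G. Kindler, E. Mossel, R. O'Donnell. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* **37**(1) 319–357.

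Kleinberg, J., É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM* **49**(5) 616–639.

Manokaran, R., J. Naor, P. Raghavendra, R. Schwartz. 2008. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *Proc. STOC*, 11–20.

Moshkovitz, D., R. Raz. 2010. Two-query PCP with subconstant error. *J. ACM* **57**(5).

Mossel, E., R. O'Donnell, K. Oleszkiewicz. 2010. Noise stability of functions with low influences: Invariance and optimality. *Ann. Math.* **171**(1) 295–341.

OpenAI. 2026. The Unique Games Theorem. Preprint, September 23, github.com/openai/math.
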